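# NEARLY TIGHT WIDTH LOWER BOUNDS FOR LEARNING LOW-DEGREE SPHERICAL POLYNOMIALS WITH SHARED-BIAS RELU CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many ReLU channels $\sigma(\sqrt d\,q^\top x+1/2)$, with unit directions $q$ and one shared bias, are needed to fit a polynomial of fixed degree $\ell$ on the unit sphere in $\mathbb R^d$ for large $d$. A recent network with channel attention reaches risk $\varepsilon\asymp(\log d)^{-2}$ with $O(d^\ell/\varepsilon)$ such channels, against a lower bound of order $d^\ell$. We show that the factor $1/\varepsilon$ comes from the channels themselves.

First, consider networks without attention whose directions are trained and whose width and output weights are polynomial in $d$. For every individual polynomial target, their best risk equals the Maurey–Jones–Barron sampling bound up to a power of $\log d$. The worst-case width is $\widetilde\Theta(d^{\ell-1}/\varepsilon)$. The matrix multiplication cubic needs width $\widetilde\Theta(d^{3/2}/\varepsilon)$, which is polynomially larger than its tensor rank.

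Second, let the directions have any joint law that does not depend on the target, with unrestricted output weights. For widths $d^\ell\ll m\ll d^{\ell+1}$, no such design improves on random opposite pairs by more than a factor $2+o(1)$ in worst-case risk on degree-$\ell$ harmonics. For $m\ll d^{\ell+1/3}$, this remains true with attention parameters of the size that the recent training algorithm produces. That algorithm's width is therefore necessary for its risk, up to a constant.

## 1 INTRODUCTION

Anonymous (2027) learns spherical polynomials of degree $\ell$ with a network built from the channels
$$\phi_q(x):=\sigma(\sqrt d\,q^\top x+1/2),\qquad q,x\in\mathbb S^{d-1},\qquad \sigma(t):=\max\{t,0\}.$$
The directions are sampled in opposite pairs and frozen. An attention gate and the output weights are then trained by gradient descent (GD). Width $m\asymp d^\ell(\log d)^2$ gives risk $O((\log d)^{-2})$. The approximation step is Monte Carlo sampling, whose risk decays as $d^\ell/m$.

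The accompanying lower bound is $m\gtrsim(1-\varepsilon)d^\ell$. It does not grow as the risk $\varepsilon$ decreases, and it does not cover the learned gate. This appears to leave room for improvement. Structured point sets often integrate more accurately than random ones, and trained directions could form clusters whose errors cancel.

**Question.** How far can designing or training the directions reduce the width below what Monte Carlo sampling requires?

**Contributions.** Theorem 3.1 is an inverse inequality for any $m$ directions, with $m$ polynomial in $d$ and no separation assumption. It bounds the nuclear norm of a network's low-degree part by $\sqrt m(\log d)^{3/4}$ times the $L^2$ norm of its high-degree part, up to a constant and a remainder that is negligible for polynomial weights.

Theorem 3.2 deduces that, at polynomial width and weights and without attention, sampling from the best target-dependent measure is optimal up to logarithms for *each* polynomial of fixed degree. In the worst case, training the directions saves a factor $d$ and leaves the factor $1/\varepsilon$, up to logarithms.

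Theorem 3.4 treats frozen directions with no logarithmic loss. For $d^\ell\ll m\ll d^{\ell+1}$, it determines the optimal worst-case risk over all designs within a factor $2+o(1)$. It also shows that the rate $(\log d)^{-2}$ of Anonymous (2027) is tight at the stated width, whatever the sample size and the frozen design.

**The Role of the Shared Bias.** Some condition on the biases is necessary. With biases $\pm1/2$, the identity $\sigma(t+1/2)-\sigma(-t-1/2)=t+1/2$ represents an affine target exactly with two channels. With the single bias $1/2$, Theorem 3.2 gives risk at least $c/(m\log^{3/2}d)$ for every unit-norm polynomial of fixed degree, at polynomial width and weights.

### 1.1 Related Work

The sampling bound is due to Maurey (Pisier, 1981), Jones (1992), and Barron (1993). The lower bounds of Makovoz (1996) and Siegel & Xu (2024) concern the hardest function in a norm ball in fixed dimension. They do not determine the width for a given target.

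The closest inverse results use the geometry of the hidden parameters. Mhaskar et al. (2010) prove Bernstein inequalities in terms of the separation of the centers. Mao & Xu (2025) give a lower bound for each smooth target, which vanishes with the antipodal separation and hence for opposite pairs. Liu et al. (2026) use quasi-uniform directions. Li et al. (2026) show that width alone does not control the variation norm by the $L^2$ norm, and they impose a geometric condition. These results treat the dimension as fixed. We need no geometric condition because we bound only the low-degree part, and we lose only a logarithmic factor in $d$.

For frozen features, dimension counting gives the threshold $d^\ell$ (Kamath et al., 2020). Ghorbani et al. (2021) and Hu et al. (2024) compute limiting risks for independent uniform directions. Theorem 3.4 allows every joint law.

Several of our tools come from elsewhere. The comparison of rank, trace, and Frobenius norm underlies the bound of Welch (1974). Estimating a vector by measuring its tensor powers is standard in quantum de Finetti arguments (Doherty & Wehner, 2012). The subspace in Lemma B.3 is that of Renner's (2007) almost-product states. Telescoping Taylor polynomials across scales follows Whitney (1934). Isolating one degree by a signed combination of smoothing operators is familiar from Pisier's estimates for the Rademacher projection.

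Section 2 gives the setup and Section 3 the results. The appendices contain the proofs.

**Notations.** For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, where $\mu$ is the uniform probability measure on $\mathbb S^{d-1}$, and $\|\cdot\|_\infty$ is the supremum on the sphere. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. For linear maps it is the operator norm, and for measures it is the total variation. The constants $c,C>0$ depend only on parameters declared fixed. All statements hold for $d$ larger than a threshold depending on those parameters. Tildes hide powers of $\log d$.

### 1.2 Comparison with Existing Lower Bounds

Table 1: Lower bounds on the risk at width $m$. Here $r\asymp d^\ell$ is the dimension of the degree-$\ell$ harmonics, $\underline h$ is the antipodal separation, and $\mathcal B_m$ is the sampling bound (7).

| Result | Hidden layer | Target | Lower bound |
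|---|---|---|---|
| Kamath et al. (2020); Anonymous (2027) | Any frozen features | Worst case | $1-m/r$, void for $m\ge r$ |
| Hu et al. (2024) | Independent uniform directions | Random | Exact limit when $m/r$ converges |
| Mao & Xu (2025) | Separated directions, no bias, fixed $d$ | Each smooth target | $c_d\,\underline h^3/m$ asymptotically |
| Theorem 3.2 | Any directions, bias $1/2$, polynomial width and weights | Each polynomial of degree $\le L$ | $c\,\mathcal B_m(f)/(\log d)^{2L+3/2}$ |
| Theorem 3.4 | Any frozen directions, bias $1/2$, $r\ll m\ll rd$ | Worst case | $(1-o(1))\kappa_\ell r/m$, tight within a factor 2 |

## 2 PROBLEM SETUP

The risk of a predictor $h$ for a target $f$ is $\|h-f\|^2$. Our lower bounds let the fitted parameters depend on $f$ itself, so they hold at every sample size.

Let $\mathcal H_k$ be the space of degree-$k$ spherical harmonics, with dimension $N(d,k)$ and orthogonal projection $\Pi_k$. Put $\mathcal P_L:=\bigoplus_{k\le L}\mathcal H_k$. Let $P_k=P_k^{(d)}$ be the Gegenbauer polynomial with $P_k(1)=1$. The zonal harmonics $Z_{k,q}(x):=\sqrt{N(d,k)}\,P_k(q^\top x)$ satisfy
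$$\langle Z_{k,q},Y\rangle=Y(q)/\sqrt{N(d,k)}\quad(Y\in\mathcal H_k),\qquad \langle Z_{k,p},Z_{k,q}\rangle=P_k(p^\top q).\tag{1}$$
We use the following facts from Anonymous (2027, Lemma F.1 and its proof). With $G$ standard normal, and for each fixed $k$ as $d\to\infty$,
$$\phi_q=\sum_{k\ge0}\zeta_kZ_{k,q},\qquad \sum_k\zeta_k^2\le\frac54,\qquad \zeta_k\to\bar\zeta_k:=\frac{\mathbb E[\sigma(G+1/2)\mathrm{He}_k(G)]}{\sqrt{k!}}\ne0.\tag{2}$$
A *network of width $m$* is a function
$$h=\sum_{j=1}^ma_j\phi_{q_j},\qquad a\in\mathbb R^m,\quad q_j\in\mathbb S^{d-1}.\tag{3}$$
The *nuclear norm* of $g\in\mathcal H_k$ is
$$\|g\|_*:=\min\Big\{\sum_i|b_i|:g=\sum_ib_iZ_{k,p_i}\Big\}=\max_{Y\in\mathcal H_k,\ \|Y\|_\infty\le1}\sqrt{N(d,k)}\,\langle g,Y\rangle.\tag{4}$$
The second equality follows from (1) and finite-dimensional duality. For $g\in\mathcal P_L$, put $\|g\|_*:=\sum_k\|\Pi_kg\|_*$. Then $\|g\|\le\|g\|_*$.

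### 2.1 Frozen Designs and Channel Attention

A *frozen design* is a joint law of $q_1,\dots,q_m$ that does not depend on the target. Put $V:=\operatorname{span}\{\phi_{q_j}\}$, $z(x):=m^{-1/2}(\phi_{q_j}(x))_{j\le m}$, and $\operatorname{sig}(t):=(1+e^{-t})^{-1}$. For a fixed $K_{\rm att}$, an *admissible attention predictor* is
$$\widehat f=u^\top z+\big(\operatorname{sig}(\tau^\top z)-\tfrac12\big)\,v^\top z,\qquad \|\tau\|^2\le\frac1{8(d+1)},\qquad \mathbb E\|v\|^2\le K_{\rm att}\,m.\tag{5}$$
The random vectors $u,v,\tau\in\mathbb R^m$ may depend on the target, the directions, and any data. The vector $u$ is unrestricted.

Algorithm 1 of Anonymous (2027) returns such a predictor for any unit directions. That paper duplicates each channel, so its width is our $2m$. Its equation (76) gives the form (5), and its step size (7) gives the bound on $\tau$. Its equation (129) gives $K_{\rm att}=4(1+\sigma_0^2)$ for unit-norm targets and noise variance at most $\sigma_0^2$.

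## 3 MAIN RESULTS

### 3.1 Trained Directions

**Theorem 3.1 (Inverse inequality without separation).** Fix an integer $L\ge1$ and $A\ge1$. Every network (3) of width $m\le d^A$ satisfies
$$\|\Pi_{\le L}h\|_*\le C\sqrt m\,(\log d)^{3/4}\,\|\Pi_{>L}h\|+d^{-A}\|a\|_1.\tag{6}$$

For $f\in\mathcal P_L$, let $\mathcal R_m(f)$ be the infimum of $\|h-f\|^2$ over all networks (3) with $\|a\|_1\le d^A$. The directions are optimized along with the weights. Define
$$\mathcal B_m(f):=\inf_\nu\Big\{\Big\|f-\int\phi_q\,d\nu(q)\Big\|^2+\frac{\|\nu\|^2}m\Big\},\qquad \mathcal A(f,t):=\min_{g\in\mathcal P_L}\Big\{\|f-g\|^2+\frac{\|g\|_*^2}t\Big\},\tag{7}$$
where $\nu$ ranges over finite signed measures on the sphere.

**Theorem 3.2 (Sampling is nearly optimal for every polynomial).** Fix $L,A\ge1$. For every $f\in\mathcal P_L$ with $\|f\|=1$ and every $m\le d^A$,
$$\tfrac12\,\mathcal A\big(f,\,Cm(\log d)^{3/2}\big)\le\mathcal R_m(f)\le\tfrac54\,\mathcal B_m(f)\le3\,\mathcal A\big(f,\,cm(\log d)^{-2L}\big).\tag{8}$$
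In particular, $\mathcal R_m(f)\ge c(\log d)^{-2L-3/2}\mathcal B_m(f)$.

Let $m_\varepsilon(f)$ be the least $m$ with $\mathcal R_m(f)\le\varepsilon$.

**Corollary 3.3.** Fix $A>L\ge1$, and let $d^{L-A}\le\varepsilon\le1/4$.

(i) The worst-case width satisfies
$$\frac{c\,d^{L-1}}{\varepsilon(\log d)^{3/2}}\le\sup_{f\in\mathcal P_L,\ \|f\|=1}m_\varepsilon(f)\le\frac{C\,d^{L-1}(\log d)^{2L}}\varepsilon.$$

(ii) Let $L=3$ and $d=3k^2$, and split $x$ into three $k\times k$ matrices $X_1,X_2,X_3$. The unit-norm multiple $f$ of $\operatorname{tr}(X_1X_2X_3)$ satisfies
$$\frac{c\,d^{3/2}}{\varepsilon(\log d)^{3/2}}\le m_\varepsilon(f)\le\frac{C\,d^{3/2}(\log d)^6}\varepsilon.$$

The target in (ii) is a sum of $O(d^{1.41})$ cubes of linear forms (Strassen, 1969). Its lower bound therefore cannot follow from the rank of the target. The proof uses the slow decay of the ReLU coefficients.

**Proof roadmap.** By (4), we must bound $\sum_ja_jY(q_j)$ for a bounded harmonic $Y$.

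*Step 1. High degrees control moment tensors.* At each scale $K$ between $\log d$ and $d^{1-c}$, some $n\asymp K$ has $\|\sum_ja_jq_j^{\otimes n}\|\lesssim K^{3/4}\|\Pi_{>L}h\|$, up to a negligible remainder.

*Step 2. Width bounds rank.* Each moment tensor has rank at most $m$ as a matrix. A bilinear form in tensor powers of $q$ therefore costs only $\sqrt m$ times its operator norm.

*Step 3. A multiscale representation.* A single bilinear form for $Y$ can have polynomially large norm. We instead use $K$ tensor factors to locate $q$ among the $m$ directions, and expand $Y$ to first order at the estimated location. The expansions at consecutive scales differ by a form of norm $O(K^{-1}\log d)$. The costs $K^{-1/4}\log d$ are summable over dyadic $K\gtrsim\log d$.

### 3.2 Frozen Directions and Learned Attention

Fix $\ell\ge1$. Put $r:=N(d,\ell)$, let $\mathcal U_\ell$ be the unit sphere of $\mathcal H_\ell$, and define
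$$\kappa_\ell:=\bar\zeta_\ell^{-2}\sum_{s\ge1}\bar\zeta_{\ell+2s}^2\in(0,\infty).$$

**Theorem 3.4 (Opposite pairs are optimal within a factor two).**

(i) Fix $A\ge1$. Every frozen design with $m\le d^A$ satisfies
$$\sup_{f\in\mathcal U_\ell}\mathbb E\inf_{h\in V}\|h-f\|^2\ge c\min\{1,r/m\}.$$
If $m/r\to\infty$ and $m/r=o(d)$, the right side can be replaced by $(1-o(1))\kappa_\ell r/m$.

(ii) If $m/r=o(d^{1/3})$, both conclusions of (i), under their respective conditions, hold for $\sup_{f\in\mathcal U_\ell}\mathbb E\|\widehat f-f\|^2$ and every admissible attention predictor $\widehat f$.

(iii) If $m$ is even and $m/r\to\infty$, the design of $m/2$ independent uniform directions and their negatives satisfies
$$\sup_{f\in\mathcal U_\ell}\mathbb E\inf_{h\in V}\|h-f\|^2\le(2+o(1))\kappa_\ell r/m.$$

By (ii), the two-stage algorithm of Anonymous (2027) needs width $\Omega(d^\ell(\log d)^2)$ to reach worst-case risk $O((\log d)^{-2})$. This matches its sufficient width.

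## 4 CONCLUSION

For shared-bias channels with polynomial width and weights, a convex functional determines the best risk for each fixed-degree polynomial up to logarithms. For frozen directions with $d^\ell\ll m\ll d^{\ell+1}$, random opposite pairs are within a factor two of the best design. Our results do not cover trained directions combined with superpolynomial weights or with attention, nor attention parameters outside (5). We do not claim that the logarithmic powers or the factor two are sharp.

## REFERENCES

Anonymous. Learning spherical polynomials by learnable channel attention. Under review at ICLR, 2027.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.

A. C. Doherty and S. Wehner. Convergence of SDP hierarchies for polynomial optimization on the hypersphere. arXiv:1210.5048, 2012.

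B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49, 2021.

H. Hu, Y. M. Lu, and T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160, 2024.

L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20, 1992.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

W. Li, L. Shi, and H. Zhou. Minimum-norm interpolation in weighted variation spaces: Direct and inverse problems. arXiv:2611.01105, 2026.

Y. Liu, T. Mao, J. W. Siegel, and J. Xu. Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere. arXiv:2611.00656, 2026.

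Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 85, 1996.

T. Mao and J. Xu. Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060, 2025.

H. N. Mhaskar, F. J. Narcowich, J. Prestin, and J. D. Ward. $L^p$ Bernstein estimates and approximation by spherical basis functions. *Mathematics of Computation*, 79, 2010.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

R. Renner. Symmetry of large physical systems implies independence of subsystems. *Nature Physics*, 3, 2007.

J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24, 2024.

V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik*, 13, 1969.

L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20, 1974.

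H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society*, 36, 1934.

**Guide to the appendix.** Appendix A controls moment tensors, and Appendix B constructs the bilinear forms. Appendix C combines them to prove Theorem 3.1. Appendix D proves Theorem 3.2 and Corollary 3.3. Appendix E proves Theorem 3.4 and uses only Appendix A.1.

## A HARMONIC COEFFICIENTS AND MOMENT TENSORS

### A.1 Basic Identities

For a network (3), define
$$H_k:=\sum_{i,j}a_ia_jP_k(q_i^\top q_j),\qquad E_n:=\Big\|\sum_ja_jq_j^{\otimes n}\Big\|^2=\sum_{i,j}a_ia_j(q_i^\top q_j)^n.$$
By (1) and (2), $\|\Pi_kh\|^2=\zeta_k^2H_k$ and $0\le H_k\le\|a\|_1^2$.

The Gegenbauer recurrence is $tP_k=b(k)P_{k-1}+(1-b(k))P_{k+1}$, where $b(x):=x/(2x+d-2)$. Let $(X_n)$ be the Markov chain with $X_0=0$ that moves from $k$ to $k-1$ with probability $b(k)$, and to $k+1$ otherwise. Induction gives $t^n=\mathbb EP_{X_n}(t)$. Hence
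$$E_n=\mathbb E\,H_{X_n},\qquad X_n\equiv n\pmod2.\tag{9}$$

Let $Y_1,\dots,Y_r$ be an orthonormal basis of $\mathcal H_\ell$, and put $\gamma:=\Pr[X_\ell=\ell]=1-O(1/d)$. By (1), $\int(p^\top q)^\ell Y_i(p)\,d\mu(p)=(\gamma/r)Y_i(q)$. The symmetric tensors $\mathsf A_i:=\sqrt{r/\gamma}\int Y_i(p)\,p^{\otimes\ell}d\mu(p)$ are therefore orthonormal, and
$$\langle\mathsf A_i,q^{\otimes\ell}\rangle=\sqrt{\gamma/r}\;Y_i(q).\tag{10}$$

We also use two elementary tensor bounds. By polarization, the symmetric tensor of a homogeneous polynomial $F$ of fixed degree is at most $C\|F\|_\infty$ in modulus on tuples of unit vectors. A tensor of order $j\ge1$ that is bounded by $1$ on such tuples has Euclidean norm at most $d^{(j-1)/2}$, as one sees by summing over its first $j-1$ indices.

### A.2 Coefficients of Growing Degree

The coefficients $\zeta_k$ oscillate, so we locate intervals on which they are large.

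**Lemma A.1.** There are absolute constants $c,K_{\min}>0$ with the following property. For $K_{\min}\le K\le d/4$ and either parity, $[K,2K]$ contains at least $c\sqrt K$ disjoint intervals of length $c\sqrt K$ in which every integer $k$ of that parity has $\zeta_k^2\ge cK^{-5/2}$.

*Proof.* **Outline.** Step 1 expresses $\zeta_k$ through one value of an orthonormal polynomial. Step 2 finds the amplitude of these values. Step 3 controls their oscillation.

*Step 1. An exact formula.* For $k\ge2$, Rodrigues' formula gives
$$(d^2-1)(1-t^2)^{(d-3)/2}P_k^{(d)}(t)=\big[(1-t^2)^{(d+1)/2}P_{k-2}^{(d+4)}(t)\big]''.$$
One coordinate on the sphere has density $c_d(1-t^2)^{(d-3)/2}$, with $c_d\asymp\sqrt d$. Put $t_0:=1/(2\sqrt d)$. Two integrations by parts give
$$|\zeta_k|=\sqrt{N(d,k)}\,\frac{c_d\sqrt d}{d^2-1}\,(1-t_0^2)^{(d+1)/2}\,\big|P_{k-2}^{(d+4)}(t_0)\big|.$$
Let $p_j:=\sqrt{N(d+4,j)}\,P_j^{(d+4)}(t_0)$. Since
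$$\frac{N(d,k)}{N(d+4,k-2)}=\frac{(d+2)(d+1)d(d-1)}{k(k-1)(k+d-1)(k+d-2)},$$
we obtain $|\zeta_k|\asymp|p_{k-2}|/k$ for $2\le k\le d$.

*Step 2. The amplitude.* The orthonormal recurrence is $p_j=\beta_{j+1}p_{j+1}+\beta_jp_{j-1}$, with $p_{-1}=0$, $p_0=1$, and
$$\beta_j^2=\frac{4d\,j(j+d+1)}{(2j+d)(2j+d+2)}\asymp j\qquad(1\le j\le d+1).$$
Define positive numbers $w_0,\dots,w_{d+1}$ by $w_d=w_{d+1}$ and $\beta_{j+1}w_jw_{j+1}=1$. With $y_j:=\log(\beta_{j+1}/\beta_j)$, we have
$$\log(w_{j-1}/w_j)=y_j-y_{j+1}+\dots\pm y_d.$$
Each $y_j$ is half a signed sum of four terms $\log(1+1/(j+\alpha))$, with $\alpha\ge0$ independent of $j$. These terms decrease in $j$, so the alternating sum has modulus at most $2/j$. Thus $\theta_j:=w_j^2$ satisfies $\theta_j\asymp(j+1)^{-1/2}$ and $|\theta_j-\theta_{j-1}|\le Cj^{-3/2}$.

The numbers $u_j:=p_j/w_j$, with $u_{-1}:=0$, satisfy $u_0\asymp1$ and
$$u_{j+1}+u_{j-1}=\theta_ju_j.\tag{11}$$
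The transfer matrices of (11) have bounded entries and determinant one. So $u_j^2+u_{j+1}^2\asymp1$ up to any absolute index $j_0$. Put $I_j:=u_j^2+u_{j+1}^2-\theta_ju_ju_{j+1}$. Then (11) gives
$$I_j-I_{j-1}=(\theta_{j-1}-\theta_j)u_{j-1}u_j.$$
For $j\ge j_0$ with $j_0$ large, we have $I_j\asymp u_j^2+u_{j+1}^2$ and $|I_{j+1}/I_j-1|\le Cj^{-3/2}\le1/2$. These errors are summable. Hence, for indices up to $d$,
$$u_j^2+u_{j+1}^2\asymp1,\qquad \zeta_k^2\asymp k^{-5/2}u_{k-2}^2.\tag{12}$$

*Step 3. Both parities.* For $K/2\le j\le3K$, (11) and (12) give
$$|u_{j+2}+u_j|\le CK^{-1/2}.\tag{13}$$
Of any two consecutive indices, one index $j$ has $|u_j|\ge c_0$. Put $I:=\lfloor\eta\sqrt K\rfloor$ for a small absolute $\eta\le1/4$. By (13), the numbers $(-1)^iu_{j+2i}$, $0\le i\le I$, share a sign and have modulus at least $c_0/2$. Summing (11) with alternating signs gives
$$\big|u_{j-1}+(-1)^Iu_{j+2I+1}\big|=\Big|\sum_{i=0}^I(-1)^i\theta_{j+2i}u_{j+2i}\Big|\ge c.$$
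Every interval of length $\sqrt K$ in $[K,2K]$ therefore contains an index of each parity with $|u_j|\ge c_1$. By (13), all indices of the same parity within distance $c\sqrt K$ of it have $|u_j|\ge c_1/2$. Choose order $\sqrt K$ separated intervals and apply (12). ∎

### A.3 From Harmonics to Moments

**Lemma A.2.** Fix $L,B\ge1$. For every network, every integer $K\in[\log d,\,d^{1-1/(5L)}]$, and either parity, some $n\in[K,4K]$ of that parity satisfies
$$E_n\le CK^{3/2}\|\Pi_{>L}h\|^2+d^{-B}\|a\|_1^2.$$

*Proof.* **Outline.** The chain in (9) fluctuates by less than the length of the intervals in Lemma A.1. We average over the times at which it is expected to lie in one of them.

*Step 1. Concentration.* Let $x_0=0$ and $x_{n+1}=x_n+1-2b(x_n)$. Up to time $4K$, both $b(x_n)$ and $b(X_n)$ are at most $4K/(d-2)\le1/4$. In particular, the increments of $x_n$ lie in $[1/2,1]$.

Let $\xi_i$ indicate a downward step from time $i$, and put $M_n:=\sum_{i<n}(\xi_i-b(X_i))$. Then
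$$X_n-x_n=-2M_n-2\sum_{i<n}\big(b(X_i)-b(x_i)\big).$$
Since $b$ is $(d-2)^{-1}$-Lipschitz, $\max_{n\le4K}|X_n-x_n|\le4\max_{n\le4K}|M_n|$. For $\lambda,t>0$, the exponential supermartingale for Bernoulli variables gives
$$\Pr\Big[\max_{n\le4K}|M_n|\ge t\Big]\le2\exp\Big(-\lambda t+\frac{16K^2}{d-2}(e^\lambda-1-\lambda)\Big).$$
Take $t=c'\sqrt K$ for any fixed $c'>0$. If $K\le d^{1/4}$, use $\lambda=\frac12\log d$. Otherwise use $\lambda=(\log d)^2/\sqrt K\le1$. In both cases the second term in the exponent is $O(1)$, and $\lambda t\ge c'(\log d)^{3/2}$. The probability is therefore at most $d^{-B}$.

*Step 2. Averaging.* Let $\mathcal G$ be the set of integers of the given parity in the intervals of Lemma A.1. Let $\mathcal T$ be the set of $n\le4K$ of that parity for which $x_n$ lies in the middle third of one of these intervals. The increment bounds give $\mathcal T\subset[K,4K]$ and $|\mathcal T|\ge cK$. By Step 1, $\Pr[X_n\notin\mathcal G]\le d^{-B}$ for $n\in\mathcal T$.

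Compare the chain with a walk that steps down with probability $1/4$. The probability of returning to the current state by time $4K$ is at most $\frac14+\frac34\cdot\frac13=\frac12$. Each state is thus visited at most twice in expectation. By (9),
$$\frac1{|\mathcal T|}\sum_{n\in\mathcal T}E_n\le\frac2{|\mathcal T|}\sum_{k\in\mathcal G}H_k+d^{-B}\|a\|_1^2.$$
Since $K>L$, Lemma A.1 gives $\sum_{k\in\mathcal G}H_k\le CK^{5/2}\|\Pi_{>L}h\|^2$. ∎

## B BILINEAR FORMS IN TENSOR POWERS

Put $\mathcal W_n:=(\mathbb R^d)^{\otimes n}$. A *form of order $n$ and size $\beta$* is a function $\Psi(q)=\langle q^{\otimes n_1},\mathbf Bq^{\otimes n_2}\rangle$ on the sphere, where $n_1+n_2=n$ and $\|\mathbf B\|\le\beta$. Tensoring $\mathbf B$ with the identity raises the order by two and preserves the size.

**Lemma B.1 (Rank).** A form of order $n$ and size $\beta$ satisfies $|\sum_ja_j\Psi(q_j)|\le\beta\sqrt{mE_n}$.

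*Proof.* The matrix $\sum_ja_jq_j^{\otimes n_1}(q_j^{\otimes n_2})^\top$ has rank at most $m$ and Frobenius norm $\sqrt{E_n}$. Its trace norm is therefore at most $\sqrt{mE_n}$. ∎

For unit vectors $p,q$, put $J_p:=I-pp^\top$ and
$$\Delta(p,q):=\sqrt{1-(p^\top q)^2}=\|J_pq\|=\|J_p-J_q\|.$$
The last expression shows that $\Delta$ satisfies the triangle inequality.

**Lemma B.2 (Locating a direction).** For any unit vectors $q_1,\dots,q_m$ and integer $K\ge1$, there are positive semidefinite maps $\mathbf M_1,\dots,\mathbf M_m$ on $\mathcal W_K$ with sum $I$ such that $\rho(i\mid q):=\langle q^{\otimes K},\mathbf M_iq^{\otimes K}\rangle$ satisfies
$$\rho(i\mid q_j)\le\exp\big(-K\Delta(q_i,q_j)^2/3\big).$$

*Proof.* Let $y$ be the tensor product of $K$ independent standard Gaussian vectors, so that $\mathbb E\,yy^\top=I$. Let $\iota(y)$ be the first index maximizing $|\langle y,q_i^{\otimes K}\rangle|$, and put $\mathbf M_i:=\mathbb E[\mathbb 1_{\{\iota=i\}}yy^\top]$. Let $G,G'$ be jointly standard normal with correlation $t=q_i^\top q_j$. Then
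$$\rho(i\mid q_j)\overset{①}{\le}\mathbb E\big|\langle y,q_i^{\otimes K}\rangle\langle y,q_j^{\otimes K}\rangle\big|=(\mathbb E|GG'|)^K\overset{②}{\le}\Big(\frac2\pi+\Big(1-\frac2\pi\Big)t^2\Big)^K.$$
Inequality ① uses the definition of $\iota$. For ②, the Hermite expansion of $|\cdot|$ writes $\mathbb E|GG'|$ as a power series in $t^2$ with nonnegative coefficients, total mass one, and constant term $2/\pi$. Finally, $1-2/\pi\ge1/3$. ∎

If positive semidefinite maps $\mathbf M_\omega$ sum to $I$, then $v\mapsto(\mathbf M_\omega^{1/2}v)_\omega$ is an isometry. Consequently,
$$\Big\|\sum_\omega\mathbf M_\omega\otimes\mathbf B_\omega\Big\|\le\max_\omega\|\mathbf B_\omega\|.\tag{14}$$

For a homogeneous polynomial $F$ of degree $\ell\ge1$, let $[F]$ be the least $\|\mathbf F\|$ such that $F(y)=\langle y,\mathbf Fy^{\otimes(\ell-1)}\rangle$ on $\mathbb R^d$. If $F$ depends on at most four linear forms, the tensor bounds of Appendix A.1 in dimension four give
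$$[F]\le C\|F\|_\infty.\tag{15}$$

**Lemma B.3 (Localization).** Let $K\ge\Lambda\ge\ell$ be integers. Put $\delta:=\sqrt{\Lambda/K}$ and $W:=pp^\top+\delta J_p$ for a unit vector $p$. For every homogeneous $F$ of degree $\ell$, there is a map $\mathbf B:\mathcal W_{K+\ell-1}\to\mathcal W_{K+1}$ with $\|\mathbf B\|\le3^\ell[F\circ W]$ such that every unit $q$ with $\Delta(p,q)\le\delta$ satisfies
$$\big|F(q)-\langle q^{\otimes(K+1)},\mathbf Bq^{\otimes(K+\ell-1)}\rangle\big|\le C\delta^{-\ell}e^{-2\Lambda}[F\circ W].$$

*Proof.* **Outline.** We restrict to symmetric tensors with few factors orthogonal to $p$. On that subspace $W^{-1}$ acts with bounded norm, and tensor powers of nearby vectors almost belong to it.

*Step 1. A bounded rescaling.* Let $0\le k\le\ell$. On $\mathcal W_{K+k}$, let $\mathsf N$ be the sum of the commuting projections that apply $J_p$ to one factor. Let $Q_k$ project onto the symmetric tensors in the spectral subspace $\{\mathsf N\le8\Lambda\}$. For $v$ in its range and $j\le k$, averaging over all sets of $j$ factors gives
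$$\langle v,(J_p^{\otimes j}\otimes I)v\rangle=\Big\langle v,\binom{\mathsf N}{j}v\Big\rangle\Big/\binom{K+k}j\le(8\delta^2)^j\|v\|^2.$$
Put $D_k:=((W^{-1})^{\otimes k}\otimes I)Q_k$. Since $W^{-2}\preceq I+\delta^{-2}J_p$, expanding the tensor power gives $\|D_k\|^2\le9^k$.

*Step 2. Nearby vectors.* The tensor $q^{\otimes(K+k)}$ is symmetric, and the spectral law of $\mathsf N$ at it is binomial with mean $(K+k)\Delta(p,q)^2\le2\Lambda$. Therefore
$$\|(I-Q_k)q^{\otimes(K+k)}\|^2\le e^{-8\Lambda+2(e-1)\Lambda}\le e^{-4\Lambda}.$$
Thus $D_kq^{\otimes(K+k)}$ is within $\delta^{-k}e^{-2\Lambda}$ of $v_k:=(W^{-1}q)^{\otimes k}\otimes q^{\otimes K}$, and $\|v_k\|\le2^{k/2}$.

Let $\mathbf F$ attain $[F\circ W]$, and put $\mathbf B:=D_1^\top(\mathbf F\otimes I)D_{\ell-1}$. Both claims follow because $\langle v_1,(\mathbf F\otimes I)v_{\ell-1}\rangle=F(q)$. ∎

## C PROOF OF THEOREM 3.1

**Outline.** Step 1 estimates the Taylor polynomials of a bounded harmonic. Step 2 telescopes them across scales. Step 3 replaces each term by a form of small size, and Step 4 sums the costs.

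Put $B:=6(A+L)$, $\Lambda:=\lceil B\log d\rceil$, and $S:=\lfloor(1-\frac1{4L})\log_2d\rfloor$. For $0\le s\le S$, put $K_s:=2^s\Lambda$ and $\delta_s:=2^{-s/2}$. By (1), (2), and (4),
$$\|\Pi_\ell h\|_*=|\zeta_\ell|\max\Big\{\sum_ja_jY(q_j):Y\in\mathcal H_\ell,\ \|Y\|_\infty\le1\Big\}.$$
For $\ell=0$, $Y$ is a form of size one and of every even order, so Lemmas B.1 and A.2 with $K=\Lambda$ give the required bound. Now fix $1\le\ell\le L$ and such a $Y$. We view it as a homogeneous polynomial with symmetric tensor $\mathsf Y$.

*Step 1. Taylor polynomials.* For a unit vector $p$, write $y=(p^\top y)p+J_py$ and expand:
$$Y(y)=\sum_{k=0}^\ell\binom\ell k(p^\top y)^{\ell-k}\big\langle\mathsf Y,(J_py)^{\otimes k}\otimes p^{\otimes(\ell-k)}\big\rangle.$$
Let $F_p$ be the sum of the terms $k=0,1$, and put $R_p:=Y-F_p$. Then $F_p$ depends on two linear forms. For $\|y\|\le1$, we have $|F_p(y)|\le C$ and $|R_p(y)|\le C\|J_py\|^2$.

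Let $W=pp^\top+\delta J_p$ with $\delta\le1$, and suppose that $\Delta(p,p')\le3\delta$. For unit $y$, we have $\|J_pWy\|\le\delta$ and $\|J_{p'}Wy\|\le4\delta$. The polynomial $F_p-F_{p'}=R_{p'}-R_p$ depends on four linear forms. Hence (15) gives
$$[F_p]\le C,\qquad[(F_p-F_{p'})\circ W]\le C\delta^2.\tag{16}$$

Composition with $W$ multiplies the $k$th term of the expansion by $\delta^k$. For $k\ge2$, represent that term with one factor $J_py$ on the left. For each unit left vector, what remains is a bounded tensor of order $k-1$, tensored with copies of $p$. Its Euclidean norm is at most $Cd^{(k-2)/2}$. Since $\delta_S^2d\le2d^{1/(4L)}$, the choice $\delta=\delta_S$ gives
$$[R_p\circ W]\le C\sum_{k=2}^\ell\delta_S^k\,d^{(k-2)/2}\le C2^{-S}d^{1/8}.\tag{17}$$

*Step 2. Telescoping.* Apply Lemma B.2 with $K=K_s$ to obtain $\mathbf M_i^{(s)}$ and $\rho_s$. For every $j$,
$$\sum_{i:\ \Delta(q_i,q_j)>\delta_s}\rho_s(i\mid q_j)\le me^{-\Lambda/3}.\tag{18}$$
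Because $\sum_i\rho_s(i\mid q)=1$, we have $Y=\Psi_0+\dots+\Psi_{S+1}$ on the sphere, where
$$\Psi_0(q):=\sum_i\rho_0(i\mid q)F_{q_i}(q),\qquad\Psi_{S+1}(q):=\sum_i\rho_S(i\mid q)R_{q_i}(q),$$
$$\Psi_s(q):=\sum_{i,i'}\rho_s(i\mid q)\,\rho_{s-1}(i'\mid q)\,(F_{q_i}-F_{q_{i'}})(q)\qquad(1\le s\le S).$$

*Step 3. Forms of small size.* By (14) and (16), $\Psi_0$ is a form of order $2K_0+\ell$ and size $C$.

Let $1\le s\le S$. If $\Delta(q_i,q_{i'})\le3\delta_s$, let $\mathbf B_{ii'}$ be the map from Lemma B.3 for $F_{q_i}-F_{q_{i'}}$, with $p=q_i$ and $K=K_s$. Otherwise put $\mathbf B_{ii'}=0$. By (14) and (16), the map
$$\sum_{i,i'}\mathbf M_i^{(s)}\otimes\mathbf M_{i'}^{(s-1)}\otimes\mathbf B_{ii'}$$
defines a form $\widetilde\Psi_s$ of order $5K_s+\ell$ and size $C2^{-s}$.

We compare it with $\Psi_s$ at $q_j$. Pairs with $\Delta(q_i,q_j)\le\delta_s$ and $\Delta(q_{i'},q_j)\le\delta_{s-1}$ have $\Delta(q_i,q_{i'})\le3\delta_s$, so Lemma B.3 bounds their error. The other pairs have total weight at most $2me^{-\Lambda/3}$ by (18), and both their original and replaced values are bounded by $C$. Therefore
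$$|\Psi_s(q_j)-\widetilde\Psi_s(q_j)|\le C\big(d^Le^{-2\Lambda}+me^{-\Lambda/3}\big)\le Cd^{-A-2}.\tag{19}$$

Apply Lemma B.3 in the same way to $R_{q_i}$, with $p=q_i$ and $K=K_S$. By (14), (17), and (18), this gives a form $\widetilde\Psi_{S+1}$ of order $4K_S+\ell$ and size $C2^{-S}d^{1/8}\le C$ that also satisfies (19).

*Step 4. Summation.* Each form built at scale $K_s$ has order at most $6K_s$, and its order has the parity of $\ell$. Also $\log d\le6K_s\le d^{1-1/(5L)}$. Raise the order to the integer $n$ given by Lemma A.2 with $K=6K_s$, and apply Lemma B.1. Together with (19), this gives
$$\Big|\sum_ja_jY(q_j)\Big|\le C\sqrt m\,\Lambda^{3/4}\|\Pi_{>L}h\|\Big(\sum_{s=0}^S2^{-s/4}+2^{-S/4}d^{1/8}\Big)+C\big(\sqrt m\,d^{-B/2}+Sd^{-A-2}\big)\|a\|_1.$$
The first parenthesis is bounded because $2^S\ge d^{3/4}/2$. The last term is $o(d^{-A})\|a\|_1$. Summing over $\ell\le L$ proves (6). ∎

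## D PROOFS OF THEOREM 3.2 AND COROLLARY 3.3

*Proof of Theorem 3.2.* **Outline.** We prove the three inequalities in (8) from left to right.

*Step 1. The lower bound.* Let $h$ be a network with $\|a\|_1\le d^A$, and put $g:=\Pi_{\le L}h$. Apply Theorem 3.1 with exponent $A+1$ and constant $C_1\ge1$. For $t:=2C_1^2m(\log d)^{3/2}$,
$$\mathcal A(f,t)\le\|f-g\|^2+\|\Pi_{>L}h\|^2+\frac2{d^2t}=\|h-f\|^2+\frac2{d^2t}.$$
Since $\|\cdot\|_*\ge\|\cdot\|$ and $\|f\|=1$, we have $\mathcal A(f,t)\ge1/(1+t)\ge1/(2t)$. The last term is therefore at most $\mathcal A(f,t)/2$.

*Step 2. Sampling.* This is Maurey's argument. Since $\nu=0$ gives value one in (7), we may assume $\|\nu\|\le\sqrt m$. For $\nu\ne0$, draw $m$ independent directions from $|\nu|/\|\nu\|$. Give them weights $\pm\|\nu\|/m$ according to the sign of $\nu$. The resulting network has $\|a\|_1\le\sqrt m\le d^A$, mean $\int\phi_q\,d\nu$, and variance at most $\frac54\|\nu\|^2/m$.

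*Step 3. Isolating a degree.* For $|t|<1$, the Poisson kernel gives a probability measure $\omega_{tq}$ with $\int Y\,d\omega_{tq}=t^kY(q)$ for all $Y\in\mathcal H_k$. Hence
$$\int\phi_p\,d\omega_{tq}(p)=\sum_kt^k\zeta_kZ_{k,q}.$$
Put $D:=L+\lceil\log_2m\rceil\le C\log d$. V. Markov's coefficient inequality states that a polynomial $F$ of degree at most $D$ has $|F^{(\ell)}(0)|\le D^\ell\max_{[-1,1]}|F|$. By Hahn–Banach, for each $\ell\le L$ there is a signed measure $\lambda_\ell$ on $[-\frac12,\frac12]$ such that
$$\|\lambda_\ell\|\le(2D)^\ell,\qquad\int t^kd\lambda_\ell=\mathbb 1_{\{k=\ell\}}\quad(0\le k\le D).$$
By (2), the measure $\zeta_\ell^{-1}\int\omega_{tq}\,d\lambda_\ell(t)$ has total variation at most $CD^L$ and represents $Z_{\ell,q}$ with $L^2$ error at most $CD^L2^{-D}$.

Let $g\in\mathcal P_L$. Summing these measures over optimal decompositions (4) of the components of $g$ gives
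$$\mathcal B_m(f)\le2\|f-g\|^2+CD^{2L}\|g\|_*^2/m.$$
Minimizing over $g$ completes (8). The last assertion follows because $t\mathcal A(f,t)$ is nondecreasing in $t$. ∎

*Proof of Corollary 3.3.* For $f\in\mathcal U_\ell$, (4) gives $|\langle f,g\rangle|\le\|g\|_*\|f\|_\infty/\sqrt{N(d,\ell)}$. Also $\|f-g\|\ge|1-\langle f,g\rangle|$. Minimizing over the value of $\langle f,g\rangle$ yields
$$\mathcal A(f,t)\ge\big(1+t\|f\|_\infty^2/N(d,\ell)\big)^{-1}.$$
For any $f\in\mathcal P_L$, the choice $g=f$ gives $\mathcal A(f,t)\le\|f\|_*^2/t$. So for $\varepsilon\le1/4$, (8) gives
$$\frac{c\,N(d,\ell)}{\varepsilon\|f\|_\infty^2(\log d)^{3/2}}\le m_\varepsilon(f)\le\frac{C\|f\|_*^2(\log d)^{2L}}\varepsilon.\tag{20}$$
The left inequality is for $f\in\mathcal U_\ell$, and the right is for every unit $f\in\mathcal P_L$. Both require the right side to be at most $d^A$, which the range of $\varepsilon$ ensures in the cases below.

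(i) Let $Y\in\mathcal H_\ell$, $\ell\ge1$, have $\|Y\|_\infty\le1$ and symmetric tensor $\mathsf Y$. By (10) and the tensor bounds,
$$\sqrt{N(d,\ell)}\,\|Y\|=\sqrt\gamma\,\|\mathsf Y\|\le Cd^{(\ell-1)/2}.$$
Thus (4) gives $\|f\|_*^2\le Cd^{L-1}$ for every unit $f\in\mathcal P_L$.

For the lower bound, draw $f$ uniformly from $\mathcal U_L$. By (1) and concentration on a sphere, $\Pr[|f(q)|>t]\le2e^{-t^2/2}$ for each $q$. By polarization, $f$ is $C\|f\|_\infty$-Lipschitz. So $\|f\|_\infty$ is at most twice its maximum over a fixed net of size $e^{Cd}$. A union bound gives some $f\in\mathcal U_L$ with $\|f\|_\infty^2\le Cd$. Apply (20).

(ii) The target is $k^{-3/2}$ times a sum of $k^3$ orthonormal harmonics $\chi=\sqrt{d(d+2)(d+4)}\,x_ax_bx_c$ with distinct $a,b,c$. By sign symmetry, each $\chi$ is orthogonal to all other cubic monomials. Hence $\sqrt{N(d,3)}\,|\langle\chi,Y\rangle|\le C|\mathsf Y_{abc}|\le C\|Y\|_\infty$, and (4) gives $\|f\|_*^2\le Ck^3$.

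On the sphere, $|\operatorname{tr}(X_1X_2X_3)|\le1$. Therefore $N(d,3)/\|f\|_\infty^2\ge ck^3$. Apply (20) with $k^3\asymp d^{3/2}$. ∎

## E PROOF OF THEOREM 3.4

**Outline.** Step 1 proves a rank inequality averaged over a basis of targets. Step 2 converts it into risk bounds for arbitrary deterministic directions. Step 3 adds attention, and Step 4 analyzes opposite pairs.

*Step 1. An averaged rank inequality.* Fix the directions, and let $P_V$ project onto $V$. For the basis in (10), put
$$h_i:=P_VY_i=\sum_ja_{ij}\phi_{q_j},\qquad e_i:=\|Y_i-h_i\|^2=1-\langle h_i,Y_i\rangle.$$
Let $\bar e$, $\bar E_n$, and $\bar H_k$ be the averages over $i\le r$ of $e_i$ and of the quantities $E_n$, $H_k$ for $h_i$.

Fix $s\ge1$ and put $n=\ell+2s$. Let $(\epsilon_\alpha)$ be an orthonormal basis of $\mathcal W_s$, and let $Q$ project onto $\operatorname{span}\{q_j^{\otimes(s+\ell)}\}$. Define $\Theta_i:=\sum_\alpha\epsilon_\alpha\otimes Q(\epsilon_\alpha\otimes\mathsf A_i)$. Then
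$$\langle\Theta_i,q_j^{\otimes n}\rangle\overset{①}{=}\langle\mathsf A_i,q_j^{\otimes\ell}\rangle,\qquad\sum_i\|\Theta_i\|^2=\sum_{i,\alpha}\|Q(\epsilon_\alpha\otimes\mathsf A_i)\|^2\overset{②}{\le}\operatorname{tr}Q\le m.$$
Equality ① holds because $Q$ fixes $q_j^{\otimes(s+\ell)}$ and $\sum_\alpha\langle\epsilon_\alpha,q_j^{\otimes s}\rangle^2=1$. Inequality ② uses orthonormality of the tensors $\epsilon_\alpha\otimes\mathsf A_i$.

By (1), (2), and (10), $\langle\Theta_i,\sum_ja_{ij}q_j^{\otimes n}\rangle=\sqrt\gamma\,(1-e_i)/\zeta_\ell$. Summing over $i$ and applying Cauchy–Schwarz gives
$$\bar E_{\ell+2s}\ge\frac{\gamma(1-\bar e)^2}{\zeta_\ell^2}\cdot\frac rm.\tag{21}$$

*Step 2. Part (i).* For fixed $k$, (2) gives $\bar H_k\le C$, and also $\bar H_k\le C\bar e$ when $k\ne\ell$. The event $X_{\ell+2s}=\ell$ requires $s$ downward steps, so it has probability $O(d^{-s})$. Thus (9) gives $\bar E_{\ell+2s}\le C(\bar e+d^{-s})$. Take $s>A$. Either $\bar e\ge1/2$, or (21) gives $\bar e\ge cr/m$.

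For the constant, (9) also gives $\bar E_n\le\bar H_n+O(1/d)$ for fixed $n$. So for every fixed $s_0$,
$$\bar e\ge\sum_{s=1}^{s_0}\zeta_{\ell+2s}^2\bar H_{\ell+2s}\ge\gamma(1-\bar e)^2\,\frac rm\sum_{s=1}^{s_0}\frac{\zeta_{\ell+2s}^2}{\zeta_\ell^2}-O(1/d).$$
Suppose that $m/r\to\infty$ and $m/r=o(d)$. We may assume $\bar e\le\kappa_\ell r/m=o(1)$. Letting $d\to\infty$ and then $s_0\to\infty$ gives $\bar e\ge(1-o(1))\kappa_\ell r/m$.

Both bounds are uniform in the directions. The design is the same for all targets, so $\max_i\mathbb Ee_i\ge\mathbb E\bar e$. This proves (i).

*Step 3. Part (ii).* Write $\operatorname{sig}(t)-\frac12=\frac12\tanh(t/2)=\sum_{k\ge1}c_kt^k$ for $|t|\le1$, where $|c_k|\le1$. Put $R^2:=2(d+1)$, so that $\|z(x)\|\le R$ and $\|\tau\|\le1/(2R)$. The gated term in (5) equals $\langle w,\Phi(x)\rangle$, where
$$\Phi:=\bigoplus_{k\ge1}\Big(\frac z{\sqrt2R}\Big)^{\otimes k}\otimes z,\qquad w:=\bigoplus_{k\ge1}c_k(\sqrt2R\tau)^{\otimes k}\otimes v.$$
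Summing geometric series gives $\|w\|\le\|v\|$ and $\|\Phi(x)\|^2\le\|z(x)\|^4/R^2$. By Jensen's inequality, $\int\|z\|^4d\mu\le\int\phi_q^4\,d\mu\le5$.

The map $\Phi$ does not depend on the target. Put $\psi_i:=(I-P_V)Y_i$. Bessel's inequality, applied to $(I-P_V)$ of each coordinate of $\Phi$, gives
$$\sum_i\Big\|\int\psi_i\Phi\,d\mu\Big\|^2\le\int\|\Phi\|^2d\mu\le\frac3d.$$
For the target $Y_i$, projecting the error onto $V^\perp$ removes $u^\top z$ and gives
$$\|\widehat f-Y_i\|^2\ge e_i-2\|v\|\,\Big\|\int\psi_i\Phi\,d\mu\Big\|.$$
Take expectations, average over $i$, and apply Cauchy–Schwarz. The average risk is at least
$$\mathbb E\bar e-2\sqrt{\frac{3K_{\rm att}\,m}{rd}}.$$
When $m/r=o(d^{1/3})$, the subtracted term is $o(\min\{1,r/m\})$. Step 2 now proves (ii).

*Step 4. Part (iii).* Reserve $m_2:=\lceil\sqrt{mr}\rceil=o(m)$ pairs, and put $m_1:=m/2-m_2$. For $f\in\mathcal U_\ell$, define
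$$h':=\frac1{m_1}\sum_{j\le m_1}\frac{\sqrt r\,f(q_j)}{2\zeta_\ell}\big(\phi_{q_j}+(-1)^\ell\phi_{-q_j}\big).$$
The summands are independent with mean $f$, and they contain only degrees with the parity of $\ell$. With $g:=f-\Pi_{\le\ell}h'$, we therefore have
$$\mathbb E\|\Pi_{>\ell}h'\|^2=\frac r{m_1}\sum_{s\ge1}\frac{\zeta_{\ell+2s}^2}{\zeta_\ell^2},\qquad\mathbb E\|g\|^2\le\frac{Cr}{m_1}.$$
We have $\sum_k\zeta_k^2=\|\phi_q\|^2\to\mathbb E\,\sigma(G+1/2)^2=\sum_k\bar\zeta_k^2$. By (2) and Scheffé's lemma, the displayed series tends to $\kappa_\ell$.

Apply the same estimator to each harmonic component of $g$, using the reserved pairs. This gives $h''\in V$ with conditional mean $g$ and conditional variance at most $C(r/m_2)\|g\|^2$. Since $h'+h''-f=\Pi_{>\ell}h'+(h''-g)$,
$$\mathbb E\|h'+h''-f\|^2\le(\kappa_\ell+o(1))\frac r{m_1}+\frac{Cr^2}{m_1m_2}=(2+o(1))\kappa_\ell\frac rm.$$
The bound is uniform over $f\in\mathcal U_\ell$. ∎
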